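# Multi-agent bandit search with nearly instance-optimal movement

Claude

*Autonomous unpublished manuscript*

**Abstract:** A team of $d$ agents with noisy sensors must label $n$ cells, report the interesting ones early, and travel little. The algorithm of Thaker, Di Cairano and Vinod (2023) obtains its best priority labeling time with a movement bound that grows linearly in the duration of the search. We match their termination time and their best priority labeling time up to constants, with movement that is only logarithmic in the inverse tolerance $1/\epsilon$. Our main result is a guarantee for every metric and every instance. At error probability $\delta$, our movement is within a factor $O(\log\log(n\log(1/\epsilon)/\delta))$ of that of any policy that labels each interesting cell comparably early, plus a relocation term that vanishes for $d=1$. The competing policy may be tailored to the instance. We also prove matching worst-case bounds on square grids, for small and for large teams.

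**Keywords:** Adaptive sensing, Multi-agent search, Thresholding bandits, Movement costs, Instance optimality

## 1. INTRODUCTION

In search-and-rescue and environmental monitoring, a finding is useful as soon as it is confirmed, and travel consumes much of the available energy. A search team should therefore finish quickly, confirm interesting cells well before it finishes, and move little. The last two goals conflict. An agent that stays at an ambiguous cell delays discoveries elsewhere, while an agent that leaves must come back. In this paper, we ask *how much movement early labeling requires on a given instance, and whether one algorithm can come close to that amount on all instances.*

Thaker et al. (2023) model the task as a thresholding bandit (Locatelli et al., 2016). Their algorithm takes an upper-confidence step with probability $\alpha$ and a *label-then-move* step otherwise. Their main theorem bounds the termination time, the priority labeling time and the economic cost. Its movement term is proportional to $\alpha$ times the duration of the search, whereas its priority bound allows an overhead of order $(1-\alpha)n^2/(\alpha\delta)$ samples per uninteresting cell. Lin et al. (2025) add hard motion and energy constraints and bound the termination time. Neither paper proves a lower bound on movement.

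Early labeling without movement costs is studied as good arm identification (Kano et al., 2019; Cho et al., 2024) and as detection with asynchronous decisions (Xing and Fellouris, 2026). Switching costs in active search have been analyzed for known observation laws as the error probability vanishes (Vaidhiyan and Sundaresan, 2015; Lambez and Cohen, 2021).

The standard way to save movement is to pass over the unlabeled cells in rounds of geometrically growing length. This idea appears in scheduling (Motwani et al., 1994), batched exploration (Hillel et al., 2013) and robotic sensing (Rolf et al., 2021), and it is the origin of our logarithmic dependence on $1/\epsilon$. Tuynman and Degenne (2025) give instance-dependent bounds on the number of batches. The number of rounds, however, does not determine the distance traveled. Remote cells should be sampled ahead of schedule and visited rarely, and geometric rounds can lose a factor $\Omega(\log n)$ by ignoring this (Section 5).

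Our contributions are: 1) an algorithm whose movement is within a doubly logarithmic factor of the optimum for the instance, up to a relocation term for teams, and 2) lower bounds that determine the worst-case trade-off between priority and movement on square grids. To our knowledge, no earlier result compares movement with the optimum for the instance under early-labeling requirements.

Several of our tools are adapted from elsewhere. The rule for selecting remote cells draws on radius doubling in streaming clustering (Charikar et al., 1997; McCutchen and Khuller, 2008). Its analysis uses a ball-packing argument familiar from online Steiner trees (Alon and Azar, 1993). Nested time windows are used in inventory routing (Bosman and Olver, 2020), and changing the law of one arm is the usual route to bandit lower bounds (Kaufmann et al., 2016).

## 2. PROBLEM FORMULATION

*Search model:* We use the model of Thaker et al. (2023). The set $\mathcal G$ has $n\ge2$ cells. At step $t$, the $d\le n$ agents occupy distinct cells $\mathbf a_t$, starting from a given $\mathbf a_0$. An agent at cell $i$ observes an independent Bernoulli sample with unknown mean $\mu_i$. We call $\mu=(\mu_i)$ the *instance*. Policies may be adaptive and randomized.

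The cells carry an arbitrary metric with diameter $D$. The cost $\ell(\mathbf a,\mathbf a')$ is the sum of the distances traveled by the agents, as in the experiments of Thaker et al. (2023). We write $\tau(X)$ for the weight of a minimum spanning tree of $X\subseteq\mathcal G$, with $\tau(\emptyset)=0$. The *square grid* is the $\sqrt n\times\sqrt n$ grid with Manhattan distance.

*Desired outcome:* Fix $\theta\in(0,1)$ and $\epsilon,\delta\in(0,1/2]$. Let $\mathcal S_x=\{i:\mu_i\ge x\}$, and call the cells of $\mathcal S_{\theta+\epsilon}$ *interesting*. A policy $\pi$ maintains a nondecreasing keep set $\mathcal K(t)$, which is frozen at its almost surely finite termination time $T_\pi$. It is *valid* if, on every instance,
$$\mathbb P[\mathcal S_{\theta+\epsilon}\subseteq\mathcal K(T_\pi)\subseteq\mathcal S_{\theta-\epsilon}]\ge1-\delta .$$

*Performance metrics:* The priority labeling time, the movement and the economic cost are
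$$L(\pi)=\inf\{t:\mathbb P[\mathcal S_{\theta+\epsilon}\not\subseteq\mathcal K(t)]\le\delta\},$$
$$V(\pi)=\sum_{t=1}^{T_\pi}\ell(\mathbf a_t,\mathbf a_{t-1}),\qquad E(\pi)=V(\pi)+\beta dT_\pi,$$
where $\beta>0$ is the price of a sample. Define the difficulty $\phi_i$ of a cell and the workload $\Phi$ by
$$\Delta_i=|\mu_i-\theta|+\epsilon,\quad \phi_i=\frac1{\Delta_i^2}\log\Big(\frac n\delta\log\frac8{\Delta_i}\Big),\quad \Phi(x)=x+\frac1d\sum_i\min\{\phi_i,x\}.$$
Up to constants, $\phi_i$ is the parameter of the same name in Thaker et al. (2023). Our benchmarks are $T^\star=\Phi(\max_i\phi_i)$ and $L^\star=\Phi(\phi_*)$. Here $\phi_*$ is the largest difficulty of an interesting cell, or zero if there is none.

**Definition 1.** (Prompt policy). For $\sigma\ge1$, a valid policy is *$\sigma$-prompt* if, on every instance, each interesting cell $i$ is in the keep set by time $\sigma\Phi(\phi_i)$ with probability at least $1-\delta$.

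Promptness is the cell-by-cell form of the requirement $L(\pi)\le\sigma L^\star$: an easy discovery should not wait for a hard one. We will also use
$$\Lambda=\Big\lceil\log_2\Big(\frac n\delta\log\frac8\epsilon\Big)\Big\rceil,\qquad \kappa=\frac{\Lambda}{\log(1/\delta)} .$$
Note that $\Lambda\ge\max\{4,2+\log_2n\}$, and that $\kappa=O(1)$ when $1/\delta\ge\max\{n,\log(1/\epsilon)\}$. Lower bounds and comparisons with other policies need the following assumption.

**Assumption 1.** $\theta\in[1/4,3/4]$, $\epsilon\le1/16$ and $\delta\le10^{-3}$.

**Problem 1.** Design a prompt policy that terminates in time $O(T^\star)$ and, on each instance, moves nearly as little as any prompt policy.

**Problem 2.** Determine the worst-case movement needed for early labeling.

## 3. PROPOSED SOLUTION

Algorithm 1 has one parameter $\rho\ge4$, which sets the acceptable delay in labeling. It combines the following components.

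*Local tests:* Cell $i$ is tested when its sample count $N_i$ reaches $m_j=\lceil4^j\log(4nj^2/\delta)\rceil$, for $j\ge1$. It is labeled at the first test at which its empirical mean satisfies
$$|\hat\mu_i-\theta|+\epsilon\ge2^{1-j}.\tag{1}$$
It is kept if $\hat\mu_i\ge\theta$, and labeled uninteresting otherwise. Observations of idle agents are discarded and do not count in $N_i$.

We regard the sample sequence of each cell as drawn in advance. The count $p_i$ at which cell $i$ is labeled is then a fixed but hidden number. Put $q_0=m_1$, $p_{\max}=\max_ip_i$, and
$$w_S(x)=\sum_{i\in S}\min\{p_i,x\},\qquad W(x)=x+w_{\mathcal G}(x)/d .$$
To *raise* a cell to level $x$ is to sample it until it is labeled or $N_i\ge x$. The cells *pending* at level $x$ form $\mathcal P(x)=\{i:N_i<\min\{p_i,x\}\}$. Once $\mathcal P(x)$ is empty, $W(x)$ is known.

*Sweeps:* A sweep of $X$ performs one sampling task, called a visit, at each cell of $X$. A visit may need no samples. The team shares the visits along a short path, as specified in Lemma 1.

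*Pilot:* The search advances in stages, each from a level $q$ to a level $q'$. A pilot finds intermediate levels between which $W$ grows by a factor of about $\rho$. For $j=1,\dots,\Lambda$, it draws a set $S_j$ containing each cell independently with probability $24/(d\rho^j\Lambda^2)$. One agent then determines
$$\xi_j=\max\{x\in[0,q']:w_{S_j}(x)\le Q\},\qquad Q=24\Lambda q',\tag{2}$$
in a single pass over the unlabeled cells, as specified in Lemma 2.

*Filters:* A filter selects isolated cells for sampling ahead of schedule. It has an integer capacity $z$ and a radius $r$, and is offered distinct cells one at a time. If $z=0$, it rejects all of them. Otherwise it accepts $i$ exactly when, for some $j\in\{1,\dots,z+1\}$, fewer than $j$ previously accepted cells lie within distance $jr$ of $i$. It doubles $r$ after every $18\Lambda^3z$ acceptances.

Consider levels $x_a<x_b$ in a stage that starts at $q$, and put $y_k=2^kq$. A *filtered sweep* of $X$ uses a fresh filter for each $k\ge0$ with $y_k<x_b$. Its capacity and initial radius are
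$$z_k=\min\Big\{n,\Big\lfloor\frac{dW(x_a)}{\Lambda^6y_k}\Big\rfloor\Big\},\qquad r_0=\frac{\tau(X)}{32n\Lambda^2}.\tag{3}$$
A visit offers the cell to filters $0,1,\dots$ in turn. If filter $k$ accepts it, the cell is raised to $y_{k+1}$. The visit ends when the cell is rejected, is labeled, or has passed every filter.

---

**Algorithm 1** Search by filtered sweeps

**Input:** $\mathcal G$ with its metric, $d,\theta,\epsilon,\delta$, and $\rho\ge4$.
**Output:** The keep sets $\mathcal K(t)$ produced by the local tests.

1. Set $q\leftarrow q_0$. Sweep $\mathcal G$, raising each cell to $q$.
2. While some cell is unlabeled, run a stage:
   - If $W(q)\le\rho\Lambda^3q$, the stage is *short*. Set $q'=\rho q$. Its *milestones* are $q$ and $q'$.
   - Otherwise it is *long*. Set $q'=W(q)/\Lambda^3$ and run the pilot. Its milestones are $q$, $q'$ and the values $\xi_j\in(q,q')$.
   - Sort the distinct milestones as $x_0<\dots<x_J$. Call Clear$(0,J)$, and set $q\leftarrow q'$.

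**Clear$(a,b)$:** Let $X=\mathcal P(x_b)$.

- If $b=a+1$, sweep $X$, raising each cell to $x_b$.
- Otherwise, make a filtered sweep of $X$. Then call Clear$(a,c)$ and Clear$(c,b)$, where $c=\lfloor(a+b)/2\rfloor$.

---

By induction, $\mathcal P(x_a)=\emptyset$ when Clear$(a,b)$ is called, so (3) can be computed.

**Proposition 1.** (Anytime correctness). Always, $q_0\le p_i\le(4/\epsilon)^3q_0$. There are an absolute constant $C_0\ge4$ and an event $\mathcal E_1$ of probability at least $1-\delta/2$ on which every kept cell lies in $\mathcal S_{\theta-\epsilon}$, no interesting cell is labeled uninteresting, and
$$\phi_i\le p_i\le C_0\phi_i\quad\text{for all }i.\tag{4}$$

Appendix A contains the proof.

## 4. PERFORMANCE ANALYSIS

Implied constants are absolute unless stated otherwise. Let
$$R=1+\log_\rho(1/\epsilon),\qquad \Xi=(d-1)DR\log(2n/d).$$
The term $\Xi$ pays for redistributing work among the agents.

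**Theorem 1.** (Upper bounds for Algorithm 1). Let $\pi$ be Algorithm 1. For every metric and every instance, the following hold together with probability at least $1-\delta$.

1. $\mathcal S_{\theta+\epsilon}\subseteq\mathcal K(T_\pi)\subseteq\mathcal S_{\theta-\epsilon}$ and $T_\pi=O(T^\star)$.
2. Every cell $i$ is labeled by time $O(\rho\Phi(\phi_i))$. Hence $\pi$ is $O(\rho)$-prompt and $L(\pi)=O(\rho L^\star)$.
3. The costs satisfy
$$V(\pi)=O(R\tau(\mathcal G)+\Xi),\qquad E(\pi)=O(\beta dT^\star+R\tau(\mathcal G)+\Xi).\tag{5}$$
4. Under Assumption 1, for every $\sigma\ge1$ and every $\sigma$-prompt policy $\pi'$ run on the same instance,
$$V(\pi)=O\big((\log\Lambda+\log_\rho\sigma)\,\mathbb E V(\pi')+\Xi\big).\tag{6}$$

The bound on $V(\pi)$ in (5) also holds in expectation.

The proof is in Appendices B and C.

*Comparison with the earlier bounds:* Take $\rho=4$. Part 1 has the same order as the termination bound of Thaker et al. (2023). Their priority bound is smallest at $\alpha=1$, where a cell outside $\mathcal S_{\theta+\epsilon}$ contributes $\min\{\gamma_i,\phi_i\}/d$. Here $\gamma_i$ is the difficulty computed from the gap between $\mu_i$ and the smallest interesting mean. That gap is at most $2\max\{\Delta_i,\Delta_*\}$, where $*$ denotes the hardest interesting cell. Thus each summand of $L^\star$ is at most a constant times the corresponding summand in their best bound.

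Their movement bound at $\alpha=1$ is $O(n+MdT^\star)$ with $M=\max\ell$, and it can grow like $\epsilon^{-2}$. The movement bound in (5) grows like $\log(1/\epsilon)$.

*Instance optimality:* For $\sigma=\rho^{O(1)}$, the factor in (6) is $O(\log\Lambda)$. This is doubly logarithmic in $n/\delta$ and triply logarithmic in $1/\epsilon$. The competitor may be designed for the instance at hand, provided that it remains prompt on the others.

The guarantee is purely multiplicative for $d=1$. It is also purely multiplicative on the square grid for $d\le\sqrt n/(R\log n)$. There $\Xi=O(n)$, while every valid policy has $\mathbb EV\ge5n/6-d$ by Lemma 4.

We next turn to Problem 2.

**Theorem 2.** (Lower bounds). Under Assumption 1, every valid policy $\pi'$ has the following properties.

1. $\mathbb ET_{\pi'}=\Omega(T^\star/\kappa)$ on every instance.
2. Every instance with an interesting cell can be changed in one cell so that $L(\pi')=\Omega(L^\star/\kappa)$ on the changed instance.
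3. Suppose that distinct cells are at distance at least one, that $d\le n/2$, and that $L(\pi')\le\sigma L^\star$, with $\sigma\ge1$, on all instances with exactly one interesting cell. Then, on the instance $\mu\equiv\theta$,
$$\mathbb EV(\pi')=\Omega\Big(n\Big(1+\frac{\log(1/\epsilon)}{\log(2\kappa\sigma)}\Big)\Big).\tag{7}$$

By part 1, inequality (6) also holds for the economic cost, with $\kappa$ added to the factor. On the square grid with $\kappa=O(1)$ and $d\le\sqrt n/\log n$, the bounds (5) and (7) match for every $\rho$. A priority labeling time of order $\rho L^\star$ then costs worst-case movement $\Theta(n(1+\log_\rho(1/\epsilon)))$.

Larger teams must pay for relocation, so the team term cannot be dropped from (5).

**Theorem 3.** (Large teams). Fix $\kappa_0$ and a sufficiently large constant $\sigma$. Consider the square grid under Assumption 1, with $\kappa\le\kappa_0$ and with $\min\{n/d,1/\epsilon\}$ above a constant depending on $\sigma,\kappa_0$. Then
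$$\inf_{\sigma\text{-prompt }\pi'}\ \sup_\mu\ \mathbb EV(\pi')=\Theta\Big(n\log\frac1\epsilon+d\sqrt n\,\log\min\Big\{\frac nd,\frac1\epsilon\Big\}\Big),$$
with constants depending only on $\sigma,\kappa_0$. The upper bound is attained by a policy that also terminates in time $O(T^\star)$ with probability at least $1-\delta$.

Appendix D proves Theorems 2 and 3.

## 5. EXAMPLE

The following analytical example shows that geometric rounds do not achieve (6). Take $d=1$, $\epsilon=1/n$, $\delta=n^{-2}$ and $\mu\equiv\theta=1/2$. Place $n-1$ cells at mutual distance $n^{-2}$, and one remote cell at distance one from all of them.

*Geometric rounds:* Raise all unlabeled cells to $q_0,2q_0,4q_0,\dots$ in turn. On $\mathcal E_1$, every cell stays unlabeled for $\Omega(\log n)$ rounds, so the movement is $\Omega(\log n)$.

*A tailored policy:* In the round after level $q$, raise the remote cell to $W(q)$ if it is pending at level $2q$. The extra samples total $O(W(q))$ at that point, so the policy is $O(1)$-prompt on all instances. On the present instance, (4) gives $W(q)=\Omega(nq)$ while the remote cell is unlabeled. Since $p_{\max}/q_0=O(n^3)$, that cell is visited $O(1)$ times on $\mathcal E_1$. There are always $O(\log n)$ rounds, so the expected movement is $O(1)$.

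Geometric rounds therefore lose a factor $\Omega(\log n)$. With these parameters and $\rho=4$, Algorithm 1 loses at most $O(\log\log n)$ against $O(1)$-prompt policies, on every metric and every instance.

## 6. CONCLUSION & FUTURE WORK

One algorithm achieves the termination and priority labeling times of bandit-based search while moving nearly as little as the best prompt policy for the instance. On square grids, we also determined the order of the worst-case movement when $\kappa$ is bounded.

We do not know whether the factor $\log\Lambda$ or the additive term $\Xi$ is necessary in (6). Our time bounds are tight only up to the factor $\kappa$. Finally, as in the original model, travel has a cost but takes no extra time. Speed limits are left for future work.

## REFERENCES

Alon, N. and Azar, Y. (1993). On-line Steiner trees in the Euclidean plane. *Discrete Comput. Geom.*, 10.

Bosman, T. and Olver, N. (2020). Improved approximation algorithms for inventory problems. In *IPCO*.

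Charikar, M., Chekuri, C., Feder, T., and Motwani, R. (1997). Incremental clustering and dynamic information retrieval. In *STOC*.

Cho, B., Meier, D., Gan, K., and Kallus, N. (2024). Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits. arXiv:2410.15564.

Hillel, E., Karnin, Z., Koren, T., Lempel, R., and Somekh, O. (2013). Distributed exploration in multi-armed bandits. In *NeurIPS*.

Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A., and Sugiyama, M. (2019). Good arm identification via bandit feedback. *Machine Learning*, 108.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.*, 17.

Lambez, T. and Cohen, K. (2021). Anomaly search with multiple plays under delay and switching costs. arXiv:2108.03082.

Lin, X., Nayak, S., Di Cairano, S., and Vinod, A.P. (2025). Data-driven spatial classification using multi-arm bandits for monitoring with energy-constrained mobile robots. arXiv:2501.08222.

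Locatelli, A., Gutzeit, M., and Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. In *ICML*, 1690–1698.

McCutchen, R.M. and Khuller, S. (2008). Streaming algorithms for k-center clustering with outliers and with anonymity. In *APPROX*.

Motwani, R., Phillips, S., and Torng, E. (1994). Nonclairvoyant scheduling. *Theoret. Comput. Sci.*, 130.

Rolf, E., Fridovich-Keil, D., Simchowitz, M., Recht, B., and Tomlin, C. (2021). A successive-elimination approach to adaptive robotic source seeking. *IEEE Trans. Robotics*, 37(1), 34–47.

Thaker, P., Di Cairano, S., and Vinod, A.P. (2023). Bandit-based multi-agent search under noisy observations. In *IFAC World Congress*, 2780–2785.

Tuynman, A. and Degenne, R. (2025). The batch complexity of bandit pure exploration. arXiv:2502.01425.

Vaidhiyan, N.K. and Sundaresan, R. (2015). Active search with a cost for switching actions. arXiv:1505.02358.

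Xing, Y. and Fellouris, G. (2026). Active sequential signal detection with asynchronous decisions. arXiv:2604.04755.

## Appendix A. PROOF FOR PROPOSITION 1

Condition (1) holds once $2^{1-j}\le\epsilon$, so the last test has $2^j\le4/\epsilon$. Since $m_j\le8^jm_1$, the first claim follows.

Let $\mathcal E_1$ be the event that, for all $i$ and $j$, the mean of the first $m_j$ samples of cell $i$ is within $2^{-j}$ of $\mu_i$. By Hoeffding's inequality, it fails with probability at most $n\sum_j2(\delta/(4nj^2))^2\le\delta/2$.

On $\mathcal E_1$, a cell kept at test $j$ has $\mu_i\ge\theta-\epsilon+2^{-j}$, and a cell labeled uninteresting has $\mu_i\le\theta+\epsilon-2^{-j}$. Stopping at test $j$ implies $\Delta_i\ge2^{-j}$. Not stopping at test $j-1$ implies $\Delta_i<6\cdot2^{-j}$, an inequality that also holds for $j=1$. Hence $1/\Delta_i\le2^j<6/\Delta_i$, and substituting in $m_j$ gives (4). ∎

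## Appendix B. SUPPORTING LEMMAS

We use three standard metric facts. A set $X$ has diameter at most $\tau(X)$. It has a Hamiltonian path of length at most $2\tau(X)$. Every $Y\subseteq X$ satisfies $\tau(Y)\le2\tau(X)$.

The functions $W$ and $\Phi$ are increasing, and each satisfies $f(cx)\le cf(x)$ for $c\ge1$. Also $x\le W(x)\le2nx$. A long stage therefore has $q'\le nq$, so a filtered sweep uses at most $\Lambda$ filters.

**Lemma 1.** (Sweeps). Suppose the visits of a sweep of $X$ take $A$ samples in total and at most $A_{\max}$ each. These numbers need not be known in advance. The sweep can be executed in time $2A/d+A_{\max}$ with movement $O(\tau(X)+(d-1)D\log(2n/d))$. For $d=1$, this excludes the move to the first cell.

*Proof.* Order $X$ along a path of length at most $2\tau(X)$. A *cut* divides the $m$ unfinished visits into $d$ consecutive pieces whose sizes differ by at most one. Each agent works through one piece in order. Begin with a cut. If $m>d$ at the latest cut, cut again as soon as at least $d/2$ agents have finished. An interrupted visit is resumed by its new owner. Visits without samples take no time and are physically skipped, which only shortens the routes.

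While the latest cut has $m>d$, more than $d/2$ agents are busy. After a cut with $m\le d$, at most $A_{\max}$ steps remain. This proves the time bound. Between consecutive cuts, at least $(d/2)\lfloor m/d\rfloor\ge m/4$ visits finish, so there are $O(\log(2n/d))$ cuts.

The movement bound is clear for $d=1$, so let $d\ge2$. The first moves after a cut cost at most $dD$. Moves from a finished cell to its successor on the original path cost at most $2\tau(X)$ in total. Any other move leaves a cell $i$ whose successor finished before $i$. Some cut must have separated these two cells, and each cut separates at most $d-1$ adjacent pairs. These moves therefore cost at most $(d-1)D$ per cut.

It remains to keep idle agents out of the way. In one step, the moves of the busy agents form disjoint directed paths and cycles. If a path ends at an idle agent, send that agent to the vacated start of the path. This at most doubles the movement. ∎

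**Lemma 2.** (Pilot). One agent can compute (2) in one pass over the unlabeled cells, using $O(W(q))$ samples. Conditionally on the sample sequences, there is an event $\mathcal E_2$ of probability at least $1-\delta/\Lambda$ on which every long stage satisfies, for all $j$,
$$W(\xi_j)\le3\rho^jW(q),\qquad \xi_j<q'\ \Rightarrow\ W(\xi_j)\ge\tfrac12\rho^jW(q).\tag{B.1}$$
On $\mathcal E_2$, consecutive milestones $x<x'$ satisfy $W(x')\le6\rho W(x)$, and the run has $O(R)$ sweeps and pilots.

*Proof.* Process the labeled cells first, without visiting them, and then the others along a short path. Maintain each $\xi_j$ as in (2) for the cells processed so far. It starts at $q'$ and can only decrease. At cell $i$, raise $i$ to the largest current $\xi_j$ with $i\in S_j$, if there is one. This reveals enough to update those values.

Fix $j$. For $i\in S_j$, let $u_i=\min\{p_i,\xi_j\}$ at the moment $i$ is reached. If $m$ cells have $u_i\ge y$, then $\xi_j\ge y$ when the last of them is reached, so $(m-1)y\le Q$. Hence $\sum_iu_i\le q'+Q(1+\log n)$. Rounding at most doubles the number of samples. Summing over $j$ gives $O(\Lambda^3q')=O(W(q))$.

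For a sum $Y$ of independent variables in $[0,q']$, the Chernoff bounds state that $\mathbb P[Y\le\mathbb EY/2]\le e^{-\mathbb EY/(8q')}$, and that $\mathbb P[Y\ge2h]\le e^{-h/(3q')}$ for $h\ge\mathbb EY$. Put $B=d\rho^jW(q)$, so that $S_j$ has sampling rate $Q/B$.

- If $w_{\mathcal G}(\xi_j)>2B$, then $w_{S_j}\le Q$ at the fixed level where $w_{\mathcal G}=2B$. This has probability at most $e^{-6\Lambda}$.
- If $\xi_j<q'$ and $w_{\mathcal G}(\xi_j)<B/2$, then $w_{S_j}>Q$ at the largest level $x\le q'$ with $w_{\mathcal G}(x)\le B/2$. This has probability at most $e^{-4\Lambda}$.

Outside these two events, (B.1) holds. Each stage multiplies $q$ by at least $\rho$. By Proposition 1, the number of stages is $O(R)$ and at most $3\log(8/\epsilon)$. The total failure probability is at most $6\Lambda\log(8/\epsilon)e^{-4\Lambda}\le\delta/\Lambda$.

In a short stage, $W(q')\le\rho W(q)$. In a long stage, $W(q')\le2nq'<\rho^\Lambda W(q)/2$, so $\xi_\Lambda=q'$. Given consecutive milestones $x<x'$, take the least $j$ with $\xi_j>x$. Then $x'\le\xi_j$. Moreover $W(x)\ge\rho^{j-1}W(q)/2$, by (B.1) for $j-1$, or trivially if $j=1$. Hence $W(x')\le6\rho W(x)$.

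By maximality in (2), every interior milestone is below $p_{\max}$. By (B.1), a long stage has at most $\log_\rho(2W(\min\{q',p_{\max}\})/W(q))$ of them. These terms telescope, and $W(p_{\max})/W(q_0)\le(4/\epsilon)^3$. There are thus $O(R)$ milestones, and hence $O(R)$ sweeps. ∎

**Lemma 3.** (Filters). Let a filter with capacity $z\le n$ and initial radius $r_0$ from (3) be offered cells of $X$ in any order. It accepts $O(\Lambda^4z)$ cells. For every $H\subseteq\mathcal G$ containing all but at most $z$ of the offered cells, the rejected cells can be connected to $H$ by edges of total length at most
$$4\tau(H)/\Lambda+4n\Lambda r_0 .$$

*Proof.* The case $z=0$ is trivial. Let $z\ge1$ and $Z=18\Lambda^3z$. After $O(\Lambda)$ doublings, the radius is at least the diameter of $X$ and more than $z$ cells have been accepted. No further cell is then accepted, which proves the first claim. If $H$ is empty, at most $z$ cells are offered and none is rejected. Assume that $H\ne\emptyset$.

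We first bound the final radius $r_f$. Suppose $Z$ cells are accepted at radius $r$. Assign to each a witness $j$ from the acceptance rule, and say that it has class $l$ if $2^l\le j<2^{l+1}$. There are at most $\Lambda$ classes. Cut a short Hamiltonian path of $H$ into at most $1+2\tau(H)/(2^lr)$ parts of diameter at most $2^lr$. Each part contains fewer than $2^{l+1}$ cells of class $l$, because the last one accepted has all the earlier ones within distance $jr$. Therefore
$$Z\le z+\sum_{l:\,2^l\le z+1}2^{l+1}\Big(1+\frac{2\tau(H)}{2^lr}\Big)\le9z+\frac{4\Lambda\tau(H)}r .$$
So the radius can double only from a value $r\le8\Lambda\tau(H)/Z$. It follows that
$$r_f\le r_0+\tau(H)/(\Lambda^2z).\tag{B.2}$$

List the rejected cells outside $H$ as $i_1,i_2,\dots$, always choosing next the cell farthest from $H$ and the cells already listed. There are at most $z$ of them. Their insertion distances satisfy $e_1\ge e_2\ge\cdots$, and $\sum_me_m$ suffices to connect them to $H$.

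The open balls of radius $e_m/2$ around $i_1,\dots,i_m$ are disjoint and miss $H$. One of them therefore contains at most $\lfloor z/m\rfloor$ accepted cells. Its center was rejected, so it has at least $j=\lfloor z/m\rfloor+1$ accepted cells within distance $jr_f$. Hence $e_m\le2jr_f\le4zr_f/m$. Summing gives $\sum_me_m\le4z\Lambda r_f$, and (B.2) completes the proof. ∎

The next two lemmas concern an arbitrary valid policy $\pi'$ under Assumption 1. Let $N_i'(t)$ be the number of its observations at cell $i$ by time $t$.

**Lemma 4.** (Necessary samples). There are absolute constants $c_1\le1\le C_1$ with the following property. Given $\mu$, a cell $i$ and $y\in[\log(n/\delta),C_0\phi_i]$, there is an instance $\mu^{i,y}$ that differs from $\mu$ only at $i$ and in which $i$ is interesting with difficulty at most $C_1y$. For any $t\le\infty$, if $\mathbb P_{\mu^{i,y}}[i\notin\mathcal K(t)]\le\delta$, then
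$$\mathbb P_\mu[N_i'(t)>c_1y/\kappa]\ge5/6.\tag{B.3}$$
If $\pi'$ is $\sigma$-prompt, (B.3) holds for every $t\ge2C_1\sigma\Phi(y)$.

*Proof.* Let $h=\sqrt{C_0\Lambda/y}$. Since $\phi_i\le\Lambda/\Delta_i^2$, we have $h\ge\Delta_i\ge\epsilon$. Put $u=\min\{1/8,2h\}\ge2\epsilon$. Let $\mu^\pm$ have mean $\theta\pm u$ at cell $i$, and set $\mu^{i,y}=\mu^+$. The new difficulty is at most $\Lambda/u^2\le y$ if $u=2h$, and is $O(\log(n/\delta))=O(y)$ otherwise.

Both new means lie in $[1/8,7/8]$ and within $3h$ of $\mu_i$. Hence $\chi^2(\mathrm{Ber}(\mu_i)\Vert\mathrm{Ber}(\theta\pm u))\le83h^2$. Take $c_1=1/(415C_0)$ and $m=\lfloor c_1y/\kappa\rfloor$. Let $F$ be any event determined by the first $m$ samples of $i$, the samples of the other cells, and the coins of the policy. By Cauchy–Schwarz,
$$\mathbb P_\mu[F]^2\le(1+83h^2)^m\,\mathbb P_{\mu^\pm}[F]\le\delta^{-1/5}\,\mathbb P_{\mu^\pm}[F].$$
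Apply this to $\{N_i'(t)\le m,\ i\notin\mathcal K(t)\}$ with $\mu^+$, and to $\{N_i'(t)\le m,\ i\in\mathcal K(t)\}$ with $\mu^-$. Each has probability at most $\delta$ under its alternative. Thus $\mathbb P_\mu[N_i'(t)\le m]\le2\delta^{2/5}<1/6$.

Changing one cell at most doubles $\Phi$, and $\Phi(C_1y)\le C_1\Phi(y)$. This gives the last claim. ∎

**Lemma 5.** (Necessary movement). Fix $0\le s<t$. Let $H(s,t)$ be the set of cells that $\pi'$ samples during $(s,t]$ with probability at least $2/3$. Let $\bar V(s,t)$ be its expected movement during these steps. Then
$$\tau(H(s,t))\le3\bar V(s,t)+3(d-1)D.\tag{B.4}$$
Moreover, for given $y$, at most $6\kappa ds/(c_1y)$ cells that satisfy (B.3) lie outside $H(s,t)$. None does if $s\le c_1y/\kappa$.

*Proof.* For (B.4), assume $H=H(s,t)\neq\emptyset$. Let $c(r)$ count the components of the graph on $H$ that joins cells at distance at most $r$. Kruskal's algorithm gives $\tau(H)=\int_0^D(c(r)-1)\,dr$.

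Shortcut each agent's route in the window to its visits to $H$. The number of hops longer than $r$ is at least the number of components visited, minus $d$. If $c(r)\ge2$, its expectation is therefore at least
$$\tfrac23c(r)-d\ge\tfrac13(c(r)-1)-(d-1).$$
The right side is also a lower bound when $c(r)=1$. Integrating over $r\in[0,D]$ proves (B.4).

A cell outside $H$ that satisfies (B.3) has $\mathbb P[N_i'(s)>c_1y/\kappa]>1/6$. The remaining claims follow from $\sum_iN_i'(s)\le ds$ and $N_i'(s)\le s$. ∎

## Appendix C. PROOF FOR THEOREM 1

Work on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-\delta$. The labels are correct by Proposition 1. By (4),
$$\Phi\le W,\qquad W(p_i)\le C_0\Phi(\phi_i).\tag{C.1}$$
The calls of Clear form one binary tree per stage, of depth $O(\log\Lambda)$. Its leaves correspond to pairs of consecutive milestones.

*Bounding the times:* The initial sweep takes time $O(W(q_0))$. Let $x<x'$ be consecutive milestones. Then $x<p_{\max}$, and we put $\bar x=\min\{x',p_{\max}\}$. We claim that their leaf sweep ends by time $O(W(\bar x))$. By Lemma 1, it suffices to bound three contributions up to that moment.

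(i) The initial and leaf sweeps take at most $\sum_i\min\{p_i,\lceil x'\rceil\}\le2dW(\bar x)$ samples in total.

(ii) The terms $A_{\max}$ of the initial sweep and the short stages sum to $O(\bar x)$, because the stage endpoints grow geometrically.

(iii) Consider a long stage from $q$ to $q'$. Its pilot takes time $O(W(q))$. It has $O(\Lambda)$ sweeps, each with $A_{\max}\le3q'$, and these terms also sum to $O(W(q))$. By Lemma 3 and (3), each filtered sweep takes
$$\sum_kO(\Lambda^4z_ky_k)=O(dW(x_a)/\Lambda)$$
samples, where $x_a\le\min\{q',x\}$. The stage thus adds time $O(W(\min\{q',x\}))$. If the next long stage starts at $\tilde q\ge q'$, then $W(\tilde q)>\rho\Lambda^3\tilde q\ge\rho W(q)$ and $W(\tilde q)\ge W(q')$. So these contributions are bounded by a geometric series with sum $O(W(x))$.

This proves the claim. Applied to the last leaf, it gives $T_\pi=O(W(p_{\max}))=O(T^\star)$.

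A cell with $p_i=q_0$ is labeled in the initial sweep. For any other cell, take the last leaf with $x<p_i$. Either $x'\ge p_i$ or the run ends with this leaf, so the cell is labeled by the end of its sweep. By Lemma 2 and (C.1), this happens by time
$$O(W(x'))=O(\rho W(p_i))=O(\rho\Phi(\phi_i)).$$
Parts 1 and 2 follow.

*Bounding the costs:* Let $Y_q$ be the set of unlabeled cells at the start of the stage from $q$. Let $X_\nu$ be the set swept at node $\nu$. We have
$$V(\pi)=O\Big(\tau(\mathcal G)+\sum_q\tau(Y_q)+\sum_\nu\tau(X_\nu)+\Xi\Big).\tag{C.2}$$
For $d\ge2$, this follows from Lemmas 1 and 2. For $d=1$, we must also pay for travel between sweeps. The sets $Y_q$ are nested, the pilot and the root of a stage stay within $Y_q$, and each child's set lies in its parent's. Entering or leaving a nonempty set therefore costs at most the diameter of the enclosing set. Each enclosing set is charged $O(1)$ times, which gives (C.2).

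There are $O(R)$ sets in (C.2), each with spanning tree weight at most $2\tau(\mathcal G)$. This proves (5). The movement bound uses only $\mathcal E_2$. Outside $\mathcal E_2$ there are $O(\Lambda R)$ sweeps, and this has probability at most $1/\Lambda$. The bound therefore also holds in expectation.

*Charging sweeps to the competitor:* Fix a $\sigma$-prompt policy $\pi'$. Lemmas 4 and 5 hold for all deterministic parameters, so we may apply them to the values realized in our run. Taking $s=0$ and $y=q_0$ gives $\tau(\mathcal G)\le3\mathbb EV(\pi')+3(d-1)D$.

To the stage from $q$, assign the window
$$I_q=\big(c_1q/\kappa,\ 2C_1\sigma\Phi(q)\big].$$
Each $i\in Y_q$ has $q<p_i\le C_0\phi_i$. Hence $Y_q\subseteq H(I_q)$. Both $\tau(Y_q)$ and the spanning tree weight of the root's set are thus at most $2\tau(H(I_q))$.

To an internal node $\nu$ with milestones $x_a,\dots,x_b$, assign
$$I_\nu=\Big(\frac{c_1W(x_a)}{6\kappa\Lambda^6},\ 2C_1\sigma\Phi(x_b)\Big].$$
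A cell offered to filter $k$ has $y_k<p_i\le C_0\phi_i$. By Lemmas 4 and 5 and (3), at most $z_k$ such cells lie outside $H(I_\nu)$. After the filtered sweep, every cell of $\mathcal P(x_b)$ has been rejected by one of at most $\Lambda$ filters. Lemma 3 then gives
$$\tau\big(H(I_\nu)\cup\mathcal P(x_b)\big)\le5\tau(H(I_\nu))+\tau(X_\nu)/8 .$$
Both children sweep subsets of this set, so their spanning tree weights sum to at most $20\tau(H(I_\nu))+\tau(X_\nu)/2$. Sum over the internal nodes and absorb the last term into the left side. With (B.4) and (C.2), we obtain
$$V(\pi)=O\Big(\mathbb EV(\pi')+\sum_q\bar V(I_q)+\sum_{\nu\text{ internal}}\bar V(I_\nu)+\Xi\Big).\tag{C.3}$$

*Bounding the overlap:* Fix a time step $u$. Put
$$W_-=\frac{u}{2C_1\sigma},\qquad W_+=\frac{6\kappa\Lambda^6u}{c_1},\qquad g=1+\log_\rho(\sigma\Lambda).$$
Since $\kappa\le\Lambda$, we have $\log_\rho(\Lambda^3W_+/W_-)=O(g)$.

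Consider the stage starts $q$ with $W(q)\ge W_-$ and $q\le W_+$. A stage ends at $\max\{\rho q,W(q)/\Lambda^3\}$. All but the first of these starts therefore lie in $[W_-/\Lambda^3,W_+]$, and successive ones grow by a factor of at least $\rho$. There are $O(g)$ of them. By (C.1), they include every $q$ with $u\in I_q$.

Call a leaf $x<x'$ *marked* if $[W(x),W(x')]$ meets $[W_-,W_+]$. The marked leaves are consecutive in the run, and they belong to $O(g)$ stages by the preceding count. In one stage, write $[W(q),W(q')]\cap[W_-,W_+]=[A,B]$. By (B.1), at most $1+\log_\rho(6B/A)$ interior milestones have their $W$-value in $[A,B]$. These intervals have disjoint interiors, so there are $O(g)$ marked leaves in all.

If $u\in I_\nu$, then $W(x_b)\ge W_-$ and $W(x_a)\le W_+$, so $\nu$ has a marked leaf below it. There are $O(g)$ nodes all of whose leaves are marked. Every other node with a marked leaf is an ancestor of the first or the last marked leaf, and there are $O(\log\Lambda)$ such ancestors.

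Each step thus belongs to $O(g+\log\Lambda)=O(\log\Lambda+\log_\rho\sigma)$ windows. Substituting in (C.3) proves (6). ∎

## Appendix D. PROOFS FOR THEOREMS 2 AND 3

*Theorem 2, part 1:* Lemma 4 with $y=C_0\phi_i$ and $t=\infty$ gives $\mathbb EN_i'(\infty)=\Omega(\phi_i/\kappa)$. The termination time is at least each $N_i'(\infty)$, and at least $\frac1d\sum_iN_i'(\infty)$.

*Part 2:* Let $y_i=C_0\min\{\phi_i,\phi_*\}$. Let $t$ be the largest value of $L(\pi')$ over the instances $\mu^{i,y_i}$. Lemma 4 gives $\mathbb E_\mu N_i'(t)=\Omega(y_i/\kappa)$ for all $i$. As in part 1, $t=\Omega(L^\star(\mu)/\kappa)$. Finally, $L^\star(\mu^{i,y_i})\le2\Phi(C_0C_1\phi_*)=O(L^\star(\mu))$.

*Part 3:* For $\mu\equiv\theta$, each instance $\mu^{i,y}$ has exactly one interesting cell, and $\Phi(y)\le2ny/d$. Thus, for every $y\in[\log(n/\delta),\epsilon^{-2}\log(n/\delta)]$, all cells satisfy (B.3) at $t=4C_1\sigma ny/d$.

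Put $s=c_1ny/(48\kappa d)$. Lemma 5 gives $|H(s,t)|\ge7n/8$. In expectation, at least $7n/12$ distinct cells are sampled during $(s,t]$. Hence $\bar V(s,t)\ge7n/12-d\ge n/12$. The ratio $t/s=O(\kappa\sigma)$ does not depend on $y$. Taking $y$ along a geometric progression with this ratio gives disjoint windows, and (7) follows. ∎

*Theorem 3, upper bound:* Use the local tests (1), the levels $q_k=2^kq_0$, and a fixed path of length $n-1$ through the grid. A cut divides the $a$ currently unlabeled cells into $d$ consecutive pieces whose sizes differ by at most one. Each agent stays in its own piece, and agents with empty pieces park at labeled cells.

In round $k$, each agent goes through its piece and raises its cells to $q_k$. The round ends when $\mathcal P(q_k)=\emptyset$. Begin with a cut, and call a cut *final* if $a\le\max\{d,n\epsilon^3\}$. After a cut that is not final, cut again as soon as at most $a/2$ cells are unlabeled, and continue the round on the new pieces.

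There are $O(\log(1/\epsilon))$ rounds and $O(\log\min\{n/d,1/\epsilon\})$ cuts. Each round adds $O(n)$ movement, and each cut adds $O(n+d\sqrt n)$. This gives the movement bound.

Let $\bar x=\min\{q_k,p_{\max}\}$. We show that round $k$ ends by time $O(W(\bar x))$. By Proposition 1, the number of steps after a final cut is
$$O(\lceil a/d\rceil\bar x)=O(\bar x+nq_0/d)=O(W(\bar x)).$$
At any other step, in a round $l\le k$, we have $a>d$, and more than $a/2$ cells are unlabeled. There are two cases.

- At least $a/4$ cells are pending. Then at least $d/8$ agents are busy, so there are at most $8W(\bar x)$ such steps.
- More than $a/4$ unlabeled cells have already reached $q_l$. Then the rest of the round has at most $2q_l(a+a/2+\cdots)/d\le16q_l|\{i:p_i>q_l\}|/d$ steps before a final cut. The sum over $l\le k$ is at most $32W(\bar x)$.

Cell $i$ is labeled in a round with $q_k\le2p_i$. By (C.1), the policy is $O(1)$-prompt, and it terminates in time $O(T^\star)$ on $\mathcal E_1$.

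*Theorem 3, lower bound:* The first term follows from (7). For the second, constants may depend on $\sigma$ and $\kappa_0$. Put $\lambda=\log(n/\delta)$, so that $\Lambda\le\kappa_0\lambda$. Let $b\ge16$ be a constant chosen below, and let $J=\lfloor\log_b\min\{n/d,1/\epsilon\}\rfloor$.

Take disjoint sets $B_1,\dots,B_J$ with $|B_j|=\lceil nb^{-j}\rceil$. Give the cells of $B_j$ mean $\theta-b^{-j}$, and all other cells mean zero. With $y_j=b^{2j}\lambda$, every $i\in B_j$ has $y_j/4\le\phi_i\le\kappa_0y_j$. Summing geometric series and using $b^j\le n/d$ gives
$$2C_1\sigma\Phi(y_j)\le t_j:=Cnb^j\lambda/d,$$
where $C$ does not depend on $b$.

By Lemma 4, the expected number of samples from $B_j$ by time $t_j$ is at least $2\eta dt_j$. The constant $\eta>0$ depends neither on $b$ nor on the locations of the sets. If $b\ge1/\eta$, at most $dt_{j-1}\le\eta dt_j$ of these samples occur by time $t_{j-1}$. In expectation, at least $\eta d$ agents therefore visit $B_j$ during $(t_{j-1},t_j]$.

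Let $g=\lceil2/\eta\rceil$. Choose $g$ vertical strips of the grid, each with $\Omega(n/g)$ cells, at mutual distance $\Omega(\sqrt n/g)$. For a sufficiently large constant $b$, we can place every $B_j$ in strip $j \bmod g$. Over $g$ consecutive windows, the expected number of pairs formed by an agent and a strip it visits is at least $g\eta d\ge2d$. So there are at least $d$ trips between strips in expectation. It follows that
$$\mathbb EV(\pi')=\Omega\big(\lfloor J/g\rfloor\,d\sqrt n/g\big),$$
which is the second term once $\min\{n/d,1/\epsilon\}\ge b^g$. ∎
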